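# Sharp worst-case bounds for the swapping greedy algorithm in Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the swapping greedy algorithm of Wu, Chen and Ghattas, which selects $r$ of $d$ candidate sensors to maximize an expected information gain (EIG). The worst case is taken over all linear Gaussian inverse problems with uncorrelated noise, in exact arithmetic, with $r\ge2$. We prove three results.

(1) The output attains at least the fraction
$$\rho(r)=\min_{\lambda>0}\frac{\ln(1+\lambda)}{\ln\big(1+\frac{\lambda(1+\lambda)}{1+\lambda/r}\big)}=\frac12+\frac{1+o(1)}{\sqrt r\,\ln r}$$
of the optimal low-rank EIG. This is the exact worst-case ratio if and only if a Hadamard matrix of order $r$ exists. For every $r$ the ratio is at most $\rho(r/2)$.

(2) For fixed $r$ and with no stopping tolerance, the worst-case number of sweeps is $\Theta(d^{r-1})$, even for Hessians of rank at most $2r$. The number of EIG evaluations then has the same order as in exhaustive search. A single instance can show both this cost and the loss in (1).

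(3) The version of the algorithm proposed for nonlinear problems, when applied to linear ones, loses a worst-case factor of $\sqrt{2r}+O(1)$. Maximizing its criterion exactly loses a worst-case factor of exactly $\sqrt r$.

## 1 Introduction

Optimal experimental design asks which measurements will be most informative about an unknown parameter. When the model is a partial differential equation (PDE), there are two obstacles: evaluating one design requires PDE solves, and there are $\binom dr$ ways to choose $r$ of $d$ sensors. Wu, Chen and Ghattas [1] separate the two. They first compute a low-rank Hessian in data space, and then search over designs using only that matrix. The search starts from the sensors of largest leverage score and re-optimizes one sensor at a time until nothing changes. For nonlinear models they apply the same search to a criterion obtained by freezing the maximum a posteriori (MAP) point.

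In their experiments this swapping greedy algorithm usually matches or beats the standard greedy algorithm, and they leave its theoretical guarantees open. We ask how strong such guarantees can be: (1) how much information the output must capture, (2) how long the search can take, and (3) how much is lost by freezing the MAP point.

**Related Work.** For monotone submodular functions, Nemhauser, Wolsey and Fisher [2] showed that a set which no single exchange improves has at least $r/(2r-1)$ of the optimal value. This is tight for that class of functions. Ipsen and Saibaba [3] recently applied the bound to log-determinants. It is the best earlier multiplicative guarantee known to us that depends on $r$ alone.

Additive guarantees of order $r\ln r$ for exchange methods are proved in [4, 5]. The papers [6, 7] give near-optimality when there are many more measurements than parameters. The number of exchanges under a stopping tolerance is bounded in [8], and [9] gives guarantees for other low-rank sensor selection methods.

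Several of our ingredients are borrowed. Summing exchange inequalities is standard [6, 8]. Comparing a coordinate basis with a Hadamard basis is a classical example for locally maximal volume [10], and it is used against greedy Bayesian design in [11]. Counters with auxiliary states give exponentially long ascents for valued constraints [12, 13]. The exponent $r-1$ also occurs for snakes in powers of complete graphs [14], where no objective function has to be realized.

**Contributions.**

1. We replace $r/(2r-1)$ by $\rho(r)$ and show that it is exact precisely at Hadamard orders (Theorem 3.4). Exchanging $o(r)$ sensors at once does not raise the limiting value $1/2$.
2. We determine the exponent of $d$ in the worst-case running time (Theorem 3.6). In particular, the rank of the Hessian does not bound the number of sweeps. By contrast, the first sweep already secures the fraction $r/(2r-1)$ (Proposition 3.7).
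3. For linear problems, we determine the loss factor of the fixed MAP criterion. We find it exactly for global maximization, and up to an additive constant for the swapping algorithm (Theorem 4.2).

Paper overview. Section 2 states the problem and the algorithm. Section 3 treats the accuracy and cost of the algorithm for linear problems. Section 4 treats the criterion intended for nonlinear problems. Section 5 evaluates the bounds, and Section 6 concludes.

## 2 Bayesian optimal experimental design

This section fixes notation and shows that the leverage score initialization can be steered to any design.

### 2.1 Expected information gain

Let $\mathbf F_d$ be a linear parameter-to-observable map at $d$ candidate sensors. Let $\Gamma_{\rm pr}$ be the covariance of a Gaussian prior, and let $\Gamma_{\rm n}$ be the diagonal covariance of the Gaussian noise. Put
$$\mathbf H_d=\Gamma_{\rm n}^{-1/2}\mathbf F_d\Gamma_{\rm pr}\mathbf F_d^T\Gamma_{\rm n}^{-1/2}.$$
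The offline stage of [1] produces the truncation $H=U_k\Sigma_kU_k^T$ of $\mathbf H_d$ to its $k$ largest eigenvalues, which we take to be positive. Write $H=AA^T$, where $A$ has rows $a_1^T,\dots,a_d^T$.

A *design* is a set of $r$ sensors. For any set $S$ of sensors, let $H_S$ be the corresponding principal submatrix, and define
$$M_S=I+\sum_{i\in S}a_ia_i^T,\qquad f(S)=\ln\det(I+H_S)=\ln\det M_S,\qquad f^*=\max_{|S|=r}f(S).$$
The low-rank EIG of [1] is $f/2$. By [1, Theorem 3.3], the true EIG $\Psi$ satisfies
$$0\le\Psi-f/2\le\tfrac12\sum_{i>k}\ln\big(1+\lambda_i(\mathbf H_d)\big),$$
so our guarantees transfer to $\Psi$ up to this truncation error.

In all our examples $\mathbf F_d=A$, both covariances are identities, and $k=\operatorname{rank}A$. There $f/2$ is the true EIG.

We write $T+j$ and $T-i$ for adding and deleting a sensor. For $j\notin T$,
$$f(j\mid T):=f(T+j)-f(T)=\ln(1+a_j^TM_T^{-1}a_j).$$
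This is nonnegative and does not increase as $T$ grows. Hence
$$f(O)\le f(T\cup O)\le f(T)+\sum_{j\in O\setminus T}f(j\mid T),\qquad \sum_{i\in S}f(i\mid S-i)\le f(S).\tag{2.1}$$

We also use $\phi(z)=z-1-\ln z=\int_1^z\frac{t-1}{t}\,dt$. The integral gives
$$\frac{(z-1)^2}{2\max(1,z)}\le\phi(z)\le\frac{(z-1)^2}{2\min(1,z)}\qquad(z>0).\tag{2.2}$$

### 2.2 The swapping greedy algorithm

Algorithm 3 of [1] proceeds as follows.

1. Start from the $r$ sensors $s_1,\dots,s_r$ with the largest leverage scores $(U_kU_k^T)_{ii}$.
2. For $t=1,\dots,r$, let $T$ be the current design without $s_t$. Replace $s_t$ by a maximizer of $f(T+v)$ over $v\notin T$.
3. Repeat step 2 until it leaves the design unchanged.

One execution of step 2 is a *sweep*, and an actual change of a sensor is a *swap*. To ensure termination, $s_t$ is kept whenever it is a maximizer. Other ties are broken arbitrarily. Every swap therefore increases $f$ strictly, and no single exchange improves the output.

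Let $R_r$ be the infimum of $f(S)/f^*$ over all $d\ge r$, all $H\ne0$ and all possible outputs $S$.

**Proposition 2.1.** *Given vectors $a_i$, a design $S$ and $\mu>0$, append $r$ new coordinates. Give the $t$-th sensor of $S$ the entry $\mu$ in the $t$-th new coordinate, set all other new entries to zero, and duplicate every sensor outside $S$. On the resulting instance the algorithm starts from $S$.*

*Proof.* The matrix $U_kU_k^T$ is the orthogonal projector onto the range of $A$. This range contains $e_i$ for each $i\in S$, so these sensors have score $1$. It is orthogonal to $e_j-e_{j'}$ when $j'$ is the copy of $j$, so all other scores are at most $1/2$. ∎

The new coordinates only add $\mu^2$ to $r$ diagonal entries of $H$. For small $\mu$, they preserve any finite list of strict inequalities between continuous functions of $H$.

## 3 Linear Bayesian inverse problems

In this section we first bound the worst-case ratio from both sides. We then construct instances on which the algorithm also takes the largest possible order of time.

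### 3.1 Approximation ratio

For real $s\ge1$, define
$$\beta_s(\lambda)=\frac{\lambda(1+\lambda)}{1+\lambda/s},\qquad \rho(s)=\inf_{\lambda>0}\frac{\ln(1+\lambda)}{\ln(1+\beta_s(\lambda))}.\tag{3.1}$$

**Proposition 3.1.** *The infimum is attained, $\rho(1)=1$, $\rho$ is strictly decreasing, and $\rho(3)<3/4$. As $s\to\infty$,*
$$\rho(s)=\frac12+\frac{1+o(1)}{\sqrt s\ln s}.$$

*Proof.* We have $\beta_1(\lambda)=\lambda$, and $\beta_s(\lambda)$ increases strictly with $s$. The quotient in (3.1) tends to $1$ as $\lambda\to0$ and as $\lambda\to\infty$. This proves the first three claims. Since $\beta_3(3)=6$ and $7^3>4^4$, we get $\rho(3)<3/4$.

A direct computation gives $2-1/\rho(s)=\min_\lambda\,(D_1+D_2)$, where
$$D_1=\frac{\ln(1+\lambda/s)}{\ln(1+\lambda)},\qquad D_2=\frac{-\ln\big(1-\frac{(1-1/s)\lambda}{(1+\lambda)^2}\big)}{\ln(1+\lambda)}\ge\frac{(1-1/s)\lambda}{(1+\lambda)^2\ln(1+\lambda)}.$$

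The function $D_1$ increases with $\lambda$, because its numerator is a convex function of $\ln(1+\lambda)$ that vanishes at $0$. The lower bound for $D_2$ decreases, because $(1+\lambda)\ln(1+\lambda)/\lambda$ increases. Evaluating at the endpoints gives $D_1+D_2\ge(2-o(1))/\sqrt s$ outside the interval $[\sqrt s/\ln s,\ \sqrt s\ln s]$.

Uniformly on that interval,
$$D_1+D_2=(2+o(1))\,\frac{\lambda/s+1/\lambda}{\ln s}.$$
The minimum is therefore $(4+o(1))/(\sqrt s\ln s)$, which gives the last claim. ∎

**Proposition 3.2.** *Let $S$ and $O$ be disjoint sets of size $r\ge1$, with $f(S-i+j)\le f(S)$ for all $i\in S$ and $j\in O$. Then $f(S)\ge\rho(r)f(O)$.*

*Proof.* The case $r=1$ is immediate, so let $r\ge2$. Pad the vectors with zeros so that their dimension is at least $r$, and put $M=M_S$. The eigenvalues of $M^{-1}$ are $u_1,\dots,u_r\in(0,1]$, together with further eigenvalues equal to $1$. Thus $f(S)=-\sum_i\ln u_i$. Set
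$$\sigma=\sum_iu_i,\qquad u=\frac\sigma r,\qquad V=\sum_i(u_i-u)^2,\qquad y_i=1+\sigma-u_i,\qquad w=1+(r-1)u.$$
Each $y_i$ is at least $1$, and their mean is $w$.

*Step 1: an ellipsoid containing $O$.* Let $\tau_{ij}=a_i^TM^{-1}a_j$. By the determinant formula for a rank-two update, the hypothesis reads
$$(1-\tau_{ii})(1+\tau_{jj})+\tau_{ij}^2\le1\qquad(i\in S,\ j\in O).\tag{3.2}$$
Since $\sum_{i\in S}a_ia_i^T=M-I$, we have
$$\sum_{i\in S}(1-\tau_{ii})=\sigma,\qquad\sum_{i\in S}\tau_{ij}^2=a_j^T(M^{-1}-M^{-2})a_j.$$
Summing (3.2) over $i$ therefore gives
$$a_j^TQa_j\le r-\sigma,\qquad Q:=(1+\sigma)M^{-1}-M^{-2}.$$
The eigenvalues of $Q$ are $q_i=u_iy_i>0$, together with further eigenvalues equal to $\sigma$. As $\sigma-q_i=(1-u_i)(\sigma-u_i)\ge0$, the $q_i$ are the $r$ smallest. Index them in increasing order.

*Step 2: the largest determinant in the ellipsoid.* The matrix $B=\sum_{j\in O}a_ja_j^T$ has rank at most $r$. Let $b_1\ge\dots\ge b_r$ be its largest eigenvalues. The trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Hence
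$$\sum_iq_ib_i\le\operatorname{tr}(QB)\le r(r-\sigma).\tag{3.3}$$
Also $\sum_iq_i=ruw-V$. The arithmetic–geometric mean inequality gives
$$\prod_iq_i(1+b_i)\le\Big(N-\frac Vr\Big)^r,\qquad N:=r(1-u)+uw=r-(r-1)u(1-u)\le r.\tag{3.4}$$
Take logarithms and use $r\ln(1-V/(rN))\le-V/r$. This yields
$$f(O)-f(S)\le r\ln N-\frac Vr-\sum_i\ln y_i.\tag{3.5}$$

*Step 3: unequal eigenvalues do not help.* By (2.2), together with $y_i,w\ge1$ and $u_i,u\le1$,
$$-\sum_i\ln y_i=-r\ln w+\sum_i\phi(y_i/w)\le-r\ln w+\frac V{2w},$$
$$f(S)=r\ln\frac1u+\sum_i\phi(u_i/u)\ge r\ln\frac1u+\frac V{2u}.\tag{3.6}$$
The first of these turns (3.5) into
$$f(O)-f(S)\le r\ln\frac Nw+V\Big(\frac1{2w}-\frac1r\Big).\tag{3.7}$$

Write $u=1/(1+\lambda)$ with $\lambda\ge0$, and let $c=1/\rho(r)-1>0$. Then $N/(uw)=1+\beta_r(\lambda)$, so (3.1) gives $\ln(N/w)\le c\ln(1/u)$. Combining this with (3.6) and (3.7),
$$f(O)\le(1+c)f(S)-V\Big(\frac c{2u}+\frac1r-\frac1{2w}\Big).\tag{3.8}$$
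The bracket is strictly positive. For $r=2$ this follows from $w\ge1$. For $r\ge3$ it follows from $w\ge ru$ and $c>1/3\ge1/r$. ∎

**Proposition 3.3.** *Let $z_1,\dots,z_r$ be an orthonormal basis of $\mathbb R^r$ whose entries all have square at most $1/s$. Let $1\le p\le s$, $\lambda>0$ and $0<\beta<\beta_{s/p}(\lambda)$. Let $S$ consist of the vectors $\sqrt\lambda\,e_i$, and $O$ of the vectors $\sqrt\beta\,z_j$. Then*
$$f(S)=r\ln(1+\lambda),\qquad f(O)=r\ln(1+\beta).$$
*For $1\le t\le p$, replacing $t$ members of $S$ by $t$ members of $O$ strictly decreases $f$, even if repetitions are allowed.*

*Proof.* The two values follow from orthogonality. Removing a set $J$ of $t$ sensors from $S$ lowers $f$ by $t\ln(1+\lambda)$. For $T=S\setminus J$,
$$\beta\,z_j^TM_T^{-1}z_j=\frac{\beta}{1+\lambda}\Big(1+\lambda\sum_{i\in J}z_{ji}^2\Big)\le\beta\,\frac{1+\lambda p/s}{1+\lambda}<\lambda.$$
By (2.1), the $t$ new sensors add less than $t\ln(1+\lambda)$. ∎

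A Hadamard matrix of order $r$ supplies such a basis with $s=r$. For every $r\ge2$, the discrete Hartley basis
$$z_{ji}=r^{-1/2}\big(\cos(2\pi ij/r)+\sin(2\pi ij/r)\big)$$
supplies one with $s=r/2$.

**Theorem 3.4.** *Let $r\ge2$.*

*(a) We have $\rho(r)\le R_r\le\rho(r/2)$. In particular, $R_r-\frac12=\Theta\big(1/(\sqrt r\ln r)\big)$.*

*(b) We have $R_r=\rho(r)$ if and only if a Hadamard matrix of order $r$ exists.*

*(c) For $1\le p\le r/2$ and $\eta>0$, there is an instance whose leverage score design has $f(S)/f^*\le\rho(r/(2p))+\eta$ and cannot be improved by exchanging up to $p$ sensors at once.*

*Proof.* Let $S$ be an output and $O$ an optimal design. We may assume $O\ne S$. Put $C=S\cap O$ and $r'=r-|C|$. On sets $X$ disjoint from $C$, the function $f(C\cup X)-f(C)$ is the objective of the vectors $M_C^{-1/2}a_i$. Proposition 3.2 gives $f(S)-f(C)\ge\rho(r')(f(O)-f(C))$. Therefore
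$$f(S)\ge\rho(r')f(O)\ge\rho(r)f^*.\tag{3.9}$$

For the upper bounds, use Proposition 3.3 with $\lambda$ attaining $\rho(s/p)$ and $\beta$ close to $\beta_{s/p}(\lambda)$. Then apply Proposition 2.1 with small $\mu$. The algorithm starts at $S$, no exchange of up to $p$ sensors helps, and $f(S)/f(O)$ is arbitrarily close to $\rho(s/p)$. This proves (a), (c) and the "if" part of (b).

Suppose now that $R_r=\rho(r)$. Take pairs $(S,O)$ as in the first paragraph with $f(S)/f(O)\to\rho(r)<1$. By (3.9) and the strict monotonicity of $\rho$, they are eventually disjoint.

In the notation of Proposition 3.2, the inequality $1-u_i\le-\ln u_i$ gives $r(1-u)\le f(S)$ and $V\le f(S)^2$. Moreover, $N-w=(r-1)(1-u)^2$. Thus (3.5) and (3.7) imply
$$f(O)-f(S)\le\min\{r\ln r,\ 2f(S)^2\}.$$
So $f(S)$ and $f(O)$ stay bounded away from $0$ and $\infty$. In particular, the Gram matrices of the $2r$ vectors are bounded. A subsequential limit satisfies the hypothesis of Proposition 3.2 and has $f(S)=\rho(r)f(O)>0$.

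For this limit, (3.8) forces $V=0$, and (3.2)–(3.4) must all be equalities. Since $V=0$ and $u<1$, we may choose coordinates in which the vectors of $S$ are $\sqrt\lambda\,e_1,\dots,\sqrt\lambda\,e_r$, with $\lambda>0$. The matrix $Q$ acts as $uw$ on their span and as $ru>uw$ on its complement. The equalities now have the following consequences.

- Equality in (3.3) puts the vectors of $O$ in this span.
- Equality in (3.4) makes all $b_i$ equal, so these vectors are orthogonal and have the same nonzero length.
- Equality in (3.2) then makes $|\tau_{ij}|$ independent of $i\in S$ and $j\in O$.

The vectors of $O$ are therefore the rows of a multiple of a Hadamard matrix. ∎

The ratio bounds do not depend on retaining eigenvalues below the noise level. In the example above, keep the sensors $(\sqrt\lambda e_i,\mu e_i)$, and take $n\ge2$ copies of each $(\sqrt\beta z_j,0)$ and of each $(0,\mu e_i/2)$. Projecting onto the new columns of $A$ shows that the sensors of $S$ have score at least $4/(4+n)$. All other scores are at most $1/n$. For small $\mu$ the algorithm still returns $S$, and every nonzero eigenvalue of $H$ tends to infinity with $n$.

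### 3.2 Computational complexity

We make $r-1$ sensors act as the digits of a counter. The remaining sensor holds a checksum, which allows a digit to change only by one. This sensor must also move in anticipation of the next step, so the counter needs an additive function that predicts the direction of that step.

Fix an integer $q\ge1$ and put $\ell=4q$. A *step* on $\{0,\dots,\ell\}^m$ changes one coordinate by $\pm1$. We use potentials of the form
$$\sum_i\alpha_i(x_i)+\sum_{i\ne j}c_{ij}(x_i)\,x_j,\tag{3.10}$$
where $\alpha_i$ and $c_{ij}$ are arbitrary functions of one variable.

**Proposition 3.5.** *For each $m\ge1$ there exist, on $\{0,\dots,\ell\}^m$, an integer-valued function $\Pi_m$ of the form (3.10), a sum $\chi_m$ of one-variable functions, and a set $\mathcal R_m$ containing $0$ and $\ell\mathbf 1$, with these properties.*

1. *Every step from a point of $\mathcal R_m$ changes $\Pi_m$. The improving steps stay in $\mathcal R_m$.*
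2. *Every improving walk from $0$ to $\ell\mathbf 1$ has at least $(q+1)^m$ steps.*
3. *At each $x\in\mathcal R_m\setminus\{\ell\mathbf 1\}$ we have $\chi_m(x)\neq0$, and some improving step has the sign of $\chi_m(x)$.*
4. *We have $\chi_m(\ell\mathbf 1)>0$, and $0$ is the unique maximizer of $\chi_m$ on the grid.*

*Proof.* For $m=1$, take $\Pi_1(x)=x$, $\chi_1(x)=\ell+1-x$ and $\mathcal R_1=\{0,\dots,\ell\}$.

For $m>1$, write $x=(z,t)$, where $t$ is the last digit, and let $\Sigma z$ be the sum of the entries of $z$. Put
$$\Delta=1+\max\Pi_{m-1}-\min\Pi_{m-1},\qquad K=m\ell\Delta,$$
so that $\Delta\,\Sigma z<K$ for all $z$. Define
$$\Pi_m(z,t)=\Pi_{m-1}(z)+Kt-\pi(z,t).$$
The penalty $\pi\ge0$ and the set $\mathcal R_m$ are given by the second and third columns of the table.

| $t \bmod 4$ | $\pi(z,t)$ | $(z,t)\in\mathcal R_m$ when | improving steps from such a point |
|---|---|---|---|
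| 0 | $0$ | $z\in\mathcal R_{m-1}$ | those of $\Pi_{m-1}$; raising $t$ if $z=\ell\mathbf 1$ and $t<\ell$ |
| 1 | $2K((m-1)\ell-\Sigma z)$ | $z=\ell\mathbf 1$ | raising $t$ |
| 2 | $\Delta\,\Sigma z$ | always | lowering a digit of $z$; raising $t$ if $z=0$ |
| 3 | $2K\,\Sigma z$ | $z=0$ | raising $t$ |

The function $\Pi_m$ has the form (3.10). We check the last column, and that all other steps strictly decrease $\Pi_m$.

- On $\mathcal R_m$ we have $\pi<K$, so lowering $t$ always decreases $\Pi_m$.
- In rows 0 to 3, raising $t$ changes $\Pi_m$ by $K-2K((m-1)\ell-\Sigma z)$, by $K-\Delta\,\Sigma z$, by $K+(\Delta-2K)\Sigma z$, and by $K$, respectively.
- A step in $z$ leaves $\pi$ unchanged in row 0. In the other rows it changes $\pi$ by at least $\Delta$, which outweighs any change in $\Pi_{m-1}$.

This proves the last column, and property 1 follows.

On an improving walk from $0$ to $\ell\mathbf 1$, the last digit takes each of the $q+1$ values $0,4,\dots,\ell$. Each such stage begins with $z=0$, ends with $z=\ell\mathbf 1$, and is an improving walk for $\Pi_{m-1}$. This proves property 2.

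Finally, set $\chi_m(z,t)=\chi_{m-1}(z)-\theta(t)$, with $\theta(0)=0$. For $t\equiv2\pmod 4$, choose $\theta(t)$ strictly between $\max_{z\ne0}\chi_{m-1}(z)$ and $\chi_{m-1}(0)$. This value is positive by property 4 for $m-1$. For all other $t>0$, choose $\theta(t)>0$ below the smallest positive value of $\chi_{m-1}$.

In rows 0, 1 and 3, $\chi_m(z,t)$ then has the sign of $\chi_{m-1}(z)$ on $\mathcal R_m$. In row 2 it is positive for $z=0$ and negative otherwise. Comparison with the table gives property 3 and $\chi_m(\ell\mathbf 1)>0$. Since $\theta(t)>0$ for $t>0$, the unique maximizer is $0$. ∎

**Theorem 3.6.** *Let $r\ge2$. Every run of the algorithm makes at most $\binom d{r-1}$ swaps.*

*Conversely, let $d\ge21r$ and $\eta>0$. Put $s=r$ if a Hadamard matrix of order $r$ exists, and $s=r/2$ otherwise. There is an instance with $d$ candidates and $\operatorname{rank}H\le2r$ on which every run makes at least*
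$$\Big(\frac d{21r}\Big)^{r-1}$$
*swaps and returns a design with $f(S)/f^*\le\rho(s)+\eta$.*

*Proof.* After a swap that retains a set $T$ of $r-1$ sensors, the objective equals $\max_{v\notin T}f(T+v)$. Since the objective increases strictly, each $T$ is retained in at most one swap. This proves the upper bound.

For the lower bound, take $m=r-1$ and $q=\lfloor(d-5r)/(16r)\rfloor\ge1$ in Proposition 3.5.

*Step 1: the checksum.* Introduce $x_0\in\{-m\ell,\dots,1\}$ and put $\zeta=x_0+x_1+\dots+x_m$. Fix $\delta>0$ with $\delta\max|\chi_m|<1$, and define
$$\Phi(x_0,x)=\Pi_m(x)-\delta\,\zeta\,\chi_m(x)-\tfrac12L^2\zeta(\zeta-1).$$
Call a state *admissible* if $x\in\mathcal R_m$ and $\zeta\in\{0,1\}$. A *move* changes one coordinate to any other value in its range. From an admissible state there are three kinds of move.

- A move that takes $\zeta$ outside $\{0,1\}$ has gain tending to $-\infty$ as $L\to\infty$.
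- Any other move of a digit is a step, upward if $\zeta=0$ and downward if $\zeta=1$. Its gain has the sign of the change in $\Pi_m$, which is a nonzero integer.
- The remaining move changes $x_0$ so that $\zeta$ switches between $0$ and $1$. It is always available. It strictly favors $\zeta=0$ if $\chi_m(x)>0$, and $\zeta=1$ if $\chi_m(x)<0$.

The gains of the last two kinds are nonzero and independent of $L$. So for large $L$, improving moves preserve admissibility.

Consider an admissible state with no improving move. Then $\zeta$ has its favored value, so all steps with the sign of $\chi_m(x)$ are moves of the second kind. Property 3 forces $x=\ell\mathbf 1$. By property 2, every maximal improving sequence from the zero state has at least $(q+1)^m$ moves.

*Step 2: a sum of squares.* The function $\Pi_m-\delta\zeta\chi_m$ has the form (3.10) in $x_0,\dots,x_m$, with functions $c_{ij}$ independent of $L$. The last term of $\Phi$ is $-L^2\sum_{i<j}x_ix_j$ plus one-variable terms.

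Put $E_{ij}(t)=Lt-c_{ij}(t)/L$. Then
$$-E_{ij}(x_i)E_{ji}(x_j)=-L^2x_ix_j+c_{ij}(x_i)x_j+c_{ji}(x_j)x_i+O(L^{-2}).$$
Hence there are one-variable functions $\nu_i$, depending on $L$, such that
$$\Phi':=\sum_i\nu_i(x_i)-\frac12\sum_{i<j}\big(E_{ij}(x_i)+E_{ji}(x_j)\big)^2=\Phi+O(L^{-2}).$$
Fix $L$ so large that every move from an admissible state changes $\Phi'$ with the sign found in Step 1.

*Step 3: the sensors.* Let $e_0,\dots,e_m$ be the coordinate basis of $\mathbb R^r$, and let $\lambda$ attain $\rho(s)$. For each $i$ and each possible value $t$ of $x_i$, create a sensor of *type* $i$ with vector
$$a_{i,t}=\Big(\lambda+\frac{2\lambda^2\varepsilon^2}{1+\lambda}\,\nu_i(t)\Big)^{1/2}\frac{v_{i,t}}{\|v_{i,t}\|},\qquad v_{i,t}=e_i+\varepsilon\sum_{j\ne i}E_{ij}(t)\,e_j,$$
where $\varepsilon>0$ is small.

A state corresponds to a design $S$ with one sensor of each type. The off-diagonal entries of $H_S$ are $\lambda\varepsilon(E_{ij}(x_i)+E_{ji}(x_j))+O(\varepsilon^2)$. Apply the expansion
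$$\ln\det(I+X)=\operatorname{tr}X-\tfrac12\operatorname{tr}X^2+O(\|X\|^3)$$
to $X=(H_S-\lambda I)/(1+\lambda)$. It gives
$$f(S)=r\ln(1+\lambda)+\frac{2\lambda^2\varepsilon^2}{(1+\lambda)^2}\,\Phi'(x_0,x)+O(\varepsilon^3).\tag{3.11}$$

Add the $r$ sensors $O$ of Proposition 3.3, with $p=1$ and $\beta$ fixed slightly below $\beta_s(\lambda)$. As $\varepsilon\to0$, exchanging a sensor for a member of $O$ gives a limiting value strictly below $r\ln(1+\lambda)$. The same holds for exchanging it for a zero vector. It also holds for exchanging it for a sensor of another type, since $1+2\lambda<(1+\lambda)^2$. For small $\varepsilon$, the improving exchanges from admissible states are therefore exactly the improving moves of Step 1.

*Step 4: initialization and counting.* Apply Proposition 2.1 to the design of the zero state, with $\mu$ small enough to preserve all these comparisons. Exchanging a sensor for its own copy has gain zero and is never performed. The rank is at most $2r$, and the number of candidates is at most
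$$2\big(m(\ell+1)+m\ell+2+r\big)=16mq+4r+2\le d.$$
Pad with zero vectors, which have leverage score zero.

Every run now makes at least $(q+1)^{r-1}\ge(d/(21r))^{r-1}$ swaps. By (3.11), its output has value arbitrarily close to $r\ln(1+\lambda)$, whereas $f^*\ge r\ln(1+\beta)$. ∎

A sweep makes at most $r$ swaps and uses $r(d-r+1)$ evaluations of $f$. Every sweep but the last makes a swap. For fixed $r$, the worst case is therefore $\Theta(d^{r-1})$ sweeps and $\Theta(d^r)$ evaluations, the order of exhaustive search.

### 3.3 Stopping after one sweep

The argument of [2] can be applied before convergence. It shows that most of the guarantee is obtained in the first sweep.

**Proposition 3.7.** *From any initial design, the design $S$ reached after one sweep satisfies $f(S)\ge\frac r{2r-1}f^*$.*

*Proof.* Let $T_t$ be the retained set and $v_t$ the chosen sensor at position $t$, and put $\delta_t=f(v_t\mid T_t)$. Since $T_t$ contains $v_1,\dots,v_{t-1}$, we have $\sum_t\delta_t\le f(S)$. Choose $t$ with $\delta_t\le f(S)/r$. By (2.1) and the choice of $v_t$,
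$$f^*\le f(T_t)+r\delta_t=f(T_t+v_t)+(r-1)\delta_t\le(2-1/r)f(S).\qquad∎$$

## 4 The criterion for nonlinear Bayesian inverse problems

In this section we test the nonlinear method of [1] on linear problems. There the Laplace approximation is exact and the Hessian does not depend on the linearization point, which isolates the effect of freezing the MAP point. Our examples also limit any guarantee for a class of nonlinear problems that contains the linear ones.

### 4.1 Fixed MAP point approximation

The fixed MAP and prior sample approximations [1, Sections 4.3–4.4] treat the distance from the MAP point to the prior mean as independent of the design. For a linear problem, the resulting criterion is $g/2$, where
$$g(S)=\sum_{l}\Big(\ln(1+\lambda_l)-\frac{\lambda_l}{1+\lambda_l}\Big)=\sum_l\gamma(\xi_l).$$
Here $\lambda_l$ are the eigenvalues of $H_S$, $\xi_l=\ln(1+\lambda_l)$, and
$$\gamma(\xi)=\xi-1+e^{-\xi}=\phi(e^{-\xi}).$$
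In the true EIG, the expectation of the frozen term cancels the subtracted fractions and leaves $f(S)=\sum_l\xi_l$.

When the same factorization is used for every sample, Algorithm 5 of [1] is the algorithm of Section 2.2 with $g$ in place of $f$.

The function $\gamma$ is convex and increasing on $[0,\infty)$, with $\gamma(0)=0$. The quotient $\gamma(\xi)/\xi^2=\int_0^1(1-t)e^{-t\xi}\,dt$ decreases from $1/2$. By (2.2), $1-e^{-\xi}\le\sqrt{2\gamma(\xi)}$, and so
$$\xi\le\gamma(\xi)+\sqrt{2\gamma(\xi)}.\tag{4.1}$$

For $j\notin T$, put $\tau=a_j^TM_T^{-1}a_j$. Since $g(T)=\ln\det M_T-\operatorname{tr}(I-M_T^{-1})$, the Sherman–Morrison formula gives
$$g(T+j)-g(T)=\ln(1+\tau)-\frac{a_j^TM_T^{-2}a_j}{1+\tau}.$$
As $0\preceq M_T^{-2}\preceq M_T^{-1}$, it follows that
$$\gamma\big(f(j\mid T)\big)\le g(T+j)-g(T)\le f(j\mid T).\tag{4.2}$$

### 4.2 Loss of information

**Proposition 4.1.** *For a design $S$, let $z=f(S)/r$ and $G=\min_{i\in S}\big(g(S)-g(S-i)\big)$. Then $G\le\min(z,rz^2)$.*

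*Proof.* By (4.2) and (2.1), $G\le z$. This settles the case $z\ge1/r$, so assume $z<1/r$.

Let $P=(I+H_S)^{-1}$, $D=I-P\succeq0$ and $t=\operatorname{tr}D$. Deleting row and column $i$ of $I+H_S$ multiplies its determinant by $P_{ii}$. It lowers the trace of its inverse by $(P^2)_{ii}/P_{ii}$. Hence
$$g(S)-g(S-i)=\phi(P_{ii})+\frac1{P_{ii}}\sum_{j\ne i}P_{ij}^2.$$
Multiply by $P_{ii}$, use (2.2), and sum over $i$:
$$(r-t)G\le\|D\|_F^2-\frac12\sum_iD_{ii}^2\le t^2\Big(1-\frac1{2r}\Big).$$
By concavity, $t=\sum_l(1-e^{-\xi_l})\le r(1-e^{-z})$. Since $t^2/(r-t)$ increases with $t$,
$$G\le\Big(r-\frac12\Big)(2\cosh z-2)\le\Big(r-\frac12\Big)z^2\Big(1+\frac{z^2}2\Big)\le rz^2.\qquad∎$$

**Theorem 4.2.** *Let $r\ge2$, and consider the linear problems of Section 2.1.*

*(a) Every design $S$ that maximizes $g$ satisfies $f(S)\ge f^*/\sqrt r$. The constant cannot be improved.*

*(b) The worst-case ratio $\widetilde R_r$ of $f(S)$ to $f^*$ for the swapping greedy algorithm with criterion $g$ satisfies*
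$$\frac1{\sqrt{2r}+2}\le\widetilde R_r\le\frac1{\sqrt{2r-1}}.$$

*Proof.* Let $O$ maximize $f$, and let $S$ maximize $g$. Then
$$\gamma(f(S))\ge g(S)\ge g(O)\ge r\,\gamma(f^*/r)\ge\gamma(f^*/\sqrt r).$$
The first inequality is superadditivity of $\gamma$, and the third is Jensen's inequality. The last holds because $\gamma(\xi)/\xi^2$ decreases. This proves the bound in (a).

Next let $S$ be an output of the algorithm. Let $i$ attain $G$ in Proposition 4.1, and put $T=S-i$. No exchange improves $g$, so $g(T+j)-g(T)\le G$ for every $j\notin T$. By (4.2) and (4.1), $f(j\mid T)\le G+\sqrt{2G}$. Then (2.1) and Proposition 4.1 give
$$f^*\le f(S)+rG+r\sqrt{2G}\le(2+\sqrt{2r})f(S).$$

For the examples, let $S$ consist of $r$ copies of $\sqrt\lambda\,e_0$, and let $O$ consist of $\sqrt{\kappa\lambda}\,e_1,\dots,\sqrt{\kappa\lambda}\,e_r$. As $\lambda\to0$, we have $f(S)/f(O)\to1/\kappa$. A design containing $t$ members of $O$ has
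$$g=\tfrac12\lambda^2\big((r-t)^2+t\kappa^2\big)+O(\lambda^3).$$

If $\kappa^2<r$, then $S$ is the unique maximizer of $g$ for small $\lambda$. Letting $\kappa\uparrow\sqrt r$ completes (a).

If $\kappa^2<2r-1$, every single exchange from $S$ strictly decreases $g$ for small $\lambda$. After applying Proposition 2.1 with small $\mu$, the algorithm starts and stops at $S$. Letting $\kappa\uparrow\sqrt{2r-1}$ completes (b). ∎

The examples show the source of the loss. For weak signals $g$ is quadratic in $H_S$, so it can prefer repeating one measurement to making stronger independent ones.

## 5 Numerical values

The table evaluates the bounds, rounded to three digits. Hadamard matrices exist at all the listed orders, so the row for $\rho(r)$ gives the exact worst-case ratio $R_r$.

| $r$ | 2 | 4 | 8 | 12 | 20 | 60 |
|---|---|---|---|---|---|---|
| earlier guarantee $r/(2r-1)$ | 0.667 | 0.571 | 0.533 | 0.522 | 0.513 | 0.504 |
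| $R_r=\rho(r)$ | 0.789 | 0.671 | 0.604 | 0.578 | 0.555 | 0.526 |
| upper bound on $\widetilde R_r$ | 0.577 | 0.378 | 0.258 | 0.209 | 0.160 | 0.092 |

The standard greedy algorithm applied to $f$ always attains the fraction $1-1/e>0.63$ [2]. Taking $\lambda=5$ in (3.1) gives $\rho(8)<0.61$. By Theorem 3.4(a), the swapping algorithm with leverage score initialization therefore has a strictly worse worst-case ratio than the standard algorithm for every $r\ge16$.

## 6 Conclusion

For linear Gaussian problems, we have determined the worst-case ratio of the swapping greedy algorithm exactly at Hadamard orders, and its distance from $1/2$ up to a constant factor at all orders. One sweep secures $r/(2r-1)$. Running to convergence can cost the order of exhaustive search for fixed $r$, and the guarantee still tends to $1/2$ as $r$ grows. The fixed MAP criterion admits no constant-factor guarantee.

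Our examples are general linear Gaussian models, and we do not claim that they arise from the two PDE problems in [1]. The slow examples have very small gains per swap, so a stopping tolerance would cut them short. The examples of Section 4 have weak signals.

Three questions remain open: (i) the exact value of $R_r$ when no Hadamard matrix of order $r$ exists; (ii) whether $\widetilde R_r=1/\sqrt{2r-1}$; (iii) which properties of a PDE and its prior exclude these examples.
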